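\documentclass{svproc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\renewenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\hfill$\square$\par\vspace{1em}}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Da}{\mathrm D^\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\mainmatter
\title{The Fastest Rate of Convergence to Periodic Solutions of Liouville--Weyl Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper determines how fast a solution of a Liouville--Weyl differential equation of order $\alpha\in(0,1)$, started from a bounded initial function, can approach a periodic solution. The right-hand side is autonomous or time-periodic and is locally Lipschitz together with its Jacobian. Decaying Floquet solutions $e^{\lambda t}p(t)$ are known not to exist, and the available decay estimates are algebraic. We show that the true limit is the scale $e^{-c\sqrt t}$, independently of the order and the dimension. For every $c>0$, every periodic solution, whether stable or not, has arbitrarily small perturbations which behave like $t^{-\mu}e^{-c\sqrt t}p(t)$ with a nonzero periodic function $p$. Conversely, no nonzero perturbation is $O(e^{-c\sqrt t})$ for all $c$. For nonzero bounded solutions of linear time-periodic systems, the maximum over $[t,2t]$ is at least $e^{-C\sqrt t}$ for all large $t$. A planar example shows that the lower bound fails for coefficients which merely converge to a constant matrix.
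\keywords{Liouville--Weyl derivative, periodic solution, Floquet theory, decay rate, lower bound, Carleman estimate.}
\end{abstract}

\noindent Notation:
\begin{itemize}[label=$\cdot$]
\item $|\cdot|$ is the Euclidean norm, and $x_+=\max\{x,0\}$.
\item $d(z)$ is the distance from $z\in\CC$ to $(-\infty,0]$, and $\bar\partial=\partial/\partial\bar z$.
\item Complex powers are principal values, unless we work on the Riemann surface of the logarithm.
\item $C^\nu$, $0<\nu<1$, is the space of bounded, uniformly $\nu$-H\"older continuous functions on $\RR$.
\item $C$ is a positive constant which may change from line to line.
\end{itemize}

\section{Introduction}
We study the speed at which a perturbation of a periodic solution of a fractional-order differential equation with infinite memory can die out. We prove a lower bound on the scale $e^{-c\sqrt t}$ and show that this scale is attained, with any prescribed $c$, in every system of the class considered.

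Haacker, Leine, Chaudhary, Diethelm, Schmidt and Hashemishahraki \cite{Haacker} proposed the initial value problem
\begin{equation}\label{eq_ivp}
\Da x(t)=f(t,x(t)),\quad t>0,\qquad x(t)=x_0(t),\quad t\le0,
\end{equation}
as a setting for the stability analysis of periodic motion. Here $x(t)\in\RR^n$, the initial function $x_0$ is bounded, and $\Da$ is the Liouville--Weyl derivative of order $\alpha\in(0,1)$. Linearization about a periodic solution gives the linear time-periodic (LTP) system $\Da y=J(t)y$. They derive a Hill problem for its solutions $e^{\lambda t}p(t)$ with $\re\lambda\geq0$. They observe that this ansatz is inadmissible for $\re\lambda<0$, since it grows too fast in the past. For the scalar linear time-invariant (LTI) equation with negative coefficient, they prove the upper bound $O(t^{-\alpha})$. These results leave open whether anything between algebraic and exponential decay can occur.

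For Caputo equations, the corresponding question has been answered. Cong, Doan and Tuan \cite{CDT} showed that nontrivial solutions of linear systems with bounded coefficients have nonnegative Lyapunov exponents. Cong, Tuan and Trinh \cite{CTT} proved that, for Lipschitz right-hand sides, no nontrivial solution approaches an equilibrium like $O(t^{-\beta})$ with $\beta>\alpha$. Two-sided estimates for the separation of scalar solutions are due to Diethelm and Tuan \cite{DT}. In terms of \eqref{eq_ivp}, these works treat constant initial functions. A general initial function contributes infinitely many degrees of freedom, and we shall see that they can cancel all algebraic terms of a solution.

The fastest possible decay has also been studied for the fractional Laplacian, under the name of the Landis problem. R\"uland and Wang \cite{RW} exclude certain superexponential rates, and Kow and Wang \cite{KW} exclude exponential decay for the half-Laplacian, under assumptions on the potential. There, the equation holds on the whole space and decay is assumed in all directions. In \eqref{eq_ivp}, the past is subject to neither condition. To our knowledge, the fastest rate for \eqref{eq_ivp} has not been identified even in the LTI case.

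The aim of this paper is to identify that rate for arbitrary periodic solutions $x_{\mathrm p}$. Suppose that $f$ is autonomous or time-periodic and that $f$ and $\partial f/\partial x$ are locally Lipschitz. We prove that every solution $x\neq x_{\mathrm p}$ which exists for all $t\geq0$ satisfies
\[
\limsup_{t\to\infty}\frac{\log|x(t)-x_{\mathrm p}(t)|}{\sqrt t}>-\infty
\]
(Theorem \ref{thm_lower} and Corollary \ref{cor_lower}), and that this quantity takes every negative value (Theorem \ref{thm_attain}). No assumption on the Floquet exponents is needed. Thus unstable solutions, bifurcation points and autonomous limit cycles are all included.

The proofs use several classical techniques: the Floquet transform with analytic Fredholm theory (see \cite{Kuchment}), Carleman's method of weighted estimates, and almost holomorphic extensions (see \cite{Dynkin}). The scale $e^{-c\sqrt t}$ itself is familiar from the Stieltjes moment problem and from weighted approximation on a half-line (see \cite{Koosis} for background).

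Section \ref{sec_pre} fixes the notion of solution and collects auxiliary facts. Section \ref{sec_lti} gives an explicit time-invariant example. The lower bound is proved in Section \ref{sec_ltp}, and the matching solutions are constructed in Section \ref{sec_nl}. Section \ref{sec_end} lists remaining questions.

\section{Preliminaries}\label{sec_pre}
\subsection{Fractional Derivatives of Bounded Functions}
We refer to \cite{SKM} for fractional calculus. Let $c_\alpha=\alpha/\Gamma(1-\alpha)$. For a bounded Lipschitz function $y$, integration by parts puts the Liouville--Weyl derivative into Marchaud form. We also need its right-sided counterpart:
\[
\Da y(t)=c_\alpha\int_0^\infty\frac{y(t)-y(t-s)}{s^{1+\alpha}}\dd s,\qquad
\Da_- y(t)=c_\alpha\int_0^\infty\frac{y(t)-y(t+s)}{s^{1+\alpha}}\dd s .
\]
The operator $\Da_-$ maps Schwartz functions continuously into $L^1(\RR)$. Hence, for $y\in L^\infty(\RR)$, the formula $\langle\Da y,\psi\rangle=\int y\,\Da_-\psi$ defines a tempered distribution.

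\begin{definition}\label{def_sol}
A bounded solution of \eqref{eq_ivp} is a function $x\in L^\infty(\RR)$ which equals $x_0$ on $(-\infty,0]$, is continuous on $[0,\infty)$, and satisfies the equation on $(0,\infty)$ in the sense of distributions. Functions which agree almost everywhere are identified.
\end{definition}

In \cite[Section 3]{Haacker}, initial functions belong to the space $X$ of bounded, locally absolutely continuous functions whose derivative is bounded near $0$. The problem is recast there as a Caputo equation with a forcing term $\mathcal Fx_0$. Bounded solutions of that equation satisfy Definition \ref{def_sol}. Indeed, on $(0,\infty)$, applying $\Da$ to $(x-x(0))1_{t>0}$ gives the Caputo derivative $\Da_{*0}x$, and applying it to $x_0(\min\{t,0\})$ gives $\mathcal Fx_0$. The solutions constructed below have initial functions in $X$ and solve the equation pointwise.

To obtain an integral equation with integrable kernels, define
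\[
\gamma(t)=\frac{t^{\alpha-1}e^{-t}}{\Gamma(\alpha)},\qquad
\rho(t)=\int_0^1e^{-rt}\mu_\alpha(r)\dd r,\qquad
\mu_\alpha(r)=\frac{\sin\pi\alpha}{\pi}\Big(\frac r{1-r}\Big)^\alpha
\]
for $t>0$, and $\gamma=\rho=0$ for $t\le0$. The Laplace transform of $\gamma$ is $(1+s)^{-\alpha}$. By Stieltjes inversion, that of $\rho$ is
\begin{equation}\label{eq_stieltjes}
\int_0^1\frac{\mu_\alpha(r)}{s+r}\dd r=1-\Big(\frac s{1+s}\Big)^\alpha .
\end{equation}
Comparing Fourier multipliers on Schwartz functions and using duality, we obtain
\begin{equation}\label{eq_tempered}
\gamma*\Da y=y-\rho*y,\qquad y\in L^\infty(\RR).
\end{equation}
Convolution with $\gamma$ is injective on tempered distributions. It has the usual smoothing property of a fractional integral (cf.\ \cite[\S3.1]{SKM}): it maps $L^\infty$ to $C^\alpha$, it maps $C^\nu$ to $C^{\nu+\alpha}$ if $\nu+\alpha<1$, and it maps $C^\nu$ to bounded Lipschitz functions if $\nu+\alpha>1$. Since $\rho$ is integrable and of bounded variation, $\rho*y$ is Lipschitz for every bounded $y$.

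\subsection{Absence of Exponential Decay}
For a bounded Lipschitz function $v$ and $z=t+i\eta\notin\RR$, let
\[
\mathcal Cv(z)=c_\alpha\int_\RR\frac{v(\tau)}{(z-\tau)^{1+\alpha}}\dd\tau
=c_\alpha\int_\RR\frac{v(t-s)-v(t)}{(s+i\eta)^{1+\alpha}}\dd s .
\]
The two expressions agree because the kernel has integral zero. The first is holomorphic in each open half-plane. By dominated convergence, the second is bounded and continuous up to the boundary, with
\begin{equation}\label{eq_boundary}
\mathcal Cv(t\pm i0)=-\Da v(t)+e^{\mp i\pi\alpha}\Da_-v(t).
\end{equation}
This is a form of the classical relation between left- and right-sided fractional operators \cite[\S11]{SKM}. It gives a one-sided analogue of the result of \cite{KW}, which likewise reduces the question to a uniqueness theorem in a half-space.

\begin{lemma}\label{lem_exp}
Let $y\in L^\infty(\RR)$ and $\eps>0$. If $y$ and $\Da y$ are bounded by $Ce^{-\eps t}$ on $(0,\infty)$, then $y=0$ on $\RR$.
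\end{lemma}
\begin{proof}
Let $v=\psi*y$ with $\psi\in C_c^\infty(-1,0)$. Then $v$, $v'$ and $\Da v$ are $O(e^{-\eps t})$ for $t>0$. So is $\Da_-v$, which involves only future values. A nonzero bounded holomorphic function $F$ in a half-plane satisfies $\int_\RR\log|F(t)|\,(1+t^2)^{-1}\dd t>-\infty$, see \cite[Chapter III]{Koosis}. Therefore \eqref{eq_boundary} forces $\mathcal Cv=0$ in both half-planes. Subtracting the two boundary values gives $\Da_-v=0$ on $\RR$.

Let $u$ be a component of $\pm\re v$ or $\pm\im v$. If $u(t_0)>0$, then $u$ attains its maximum over $[t_0,\infty)$, and $\Da_-u>0$ at that point. Hence $v=0$ for every $\psi$.
\end{proof}

\section{Linear Time-Invariant Systems: An Explicit Solution}\label{sec_lti}
The rate $e^{-c\sqrt t}$ already occurs in the scalar equation of \cite[Section 4]{Haacker}. We use the following consequence of Laplace's method: for $c>0$ and $\sigma\in\RR$,
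\begin{equation}\label{eq_laplace}
\int_0^\infty r^{\sigma-1}e^{-rt-c^2/(4r)}\dd r\sim\sqrt\pi\,(c/2)^{\sigma-1/2}\,t^{-\sigma/2-1/4}e^{-c\sqrt t},\qquad t\to\infty .
\end{equation}

\begin{example}\label{ex_bessel}
Consider $\Da u=Au$ with $A<0$. The impulse response is integrable and has the standard representation
\[
t^{\alpha-1}E_{\alpha,\alpha}(At^\alpha)=\int_0^\infty e^{-rt}\kappa(r)\dd r,\qquad
\kappa(r)=\frac{\sin\pi\alpha}{\pi}\frac{r^\alpha}{|r^\alpha e^{i\pi\alpha}-A|^2}.
\]
Let $g(t)=\mathsf J_0(c\sqrt{-t})$ for $t\le0$ and $g(t)=0$ for $t>0$, where $\mathsf J_0$ is the Bessel function. Let $u$ be the convolution of the impulse response with $g$. Then $\Da u-Au=g$, so $u$ solves the homogeneous equation for $t>0$. Its initial function lies in $X$, since $g$ is bounded and Lipschitz on $(-\infty,0]$. From $\int_0^\infty e^{-r\tau}\mathsf J_0(c\sqrt\tau)\dd\tau=r^{-1}e^{-c^2/(4r)}$ and \eqref{eq_laplace}, we find
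\[
u(t)=\int_0^\infty e^{-rt-c^2/(4r)}\frac{\kappa(r)}r\dd r\sim C\,t^{-\alpha/2-1/4}e^{-c\sqrt t}.
\]
\end{example}

Thus the bound $O(t^{-\alpha})$ of \cite{Haacker} has no algebraic counterpart from below. A slowly oscillating past suppresses the slow relaxation modes $e^{-rt}$ by the factor $e^{-c^2/(4r)}$. We show next that the resulting scale of decay cannot be improved.

\section{Linear Time-Periodic Systems: The Lower Bound}\label{sec_ltp}
We allow a remainder $h$ in the equation, so that the result also applies to nonlinear systems.

\begin{theorem}\label{thm_lower}
Let $\alpha\in(0,1)$ and let $J:\RR\to\RR^{n\times n}$ be bounded, measurable and periodic. There exists $N=N(\alpha,J)$ with the following property. If $y\neq0$ is a bounded solution of
\begin{equation}\label{eq_ltp}
\Da y=J(t)y+h(t),\qquad |h(t)|\le C_0(1+t)^{-N}|y(t)|,\qquad t>0,
\end{equation}
with some $C_0\geq0$, then there is a constant $C$, depending on $y$, such that
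\begin{equation}\label{eq_lower}
\max_{t\le\tau\le2t}|y(\tau)|\ge e^{-C\sqrt t}\qquad\text{for all sufficiently large }t .
\end{equation}
\end{theorem}

By rescaling time, we take the period to be $1$ in all proofs. We identify $y\in L^\infty(\RR)$ with the sequence $y_m=y(m+\cdot)$, $m\in\ZZ$, in $\cB=L^\infty((0,1);\CC^n)$. Let $(Sy)_m=y_{m+1}$. For a sequence $H$ of operators on $\cB$, write $(H*y)_j=\sum_mH_{j-m}y_m$. By \eqref{eq_tempered}, the operator
\begin{equation}\label{eq_L}
\cL y:=y-\rho*y-\gamma*(Jy)=\gamma*(\Da y-Jy)
\end{equation}
is bounded on $L^\infty(\RR)$. The next lemma provides a substitute for the impulse response of Example \ref{ex_bessel}.

\begin{lemma}\label{lem_kernel}
There exist $\delta\in(0,1)$, a real polynomial $q$ of some degree $n_q$ without zeros in $|\zeta|<1$, and sequences $K,G$ of bounded real operators on $\cB$, vanishing for $m<-n_q$, with the following properties.
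\begin{enumerate}[label=(\alph*)]
\item For $H\in\{K,G\}$ and $m\ge1$,
\[
H_m=\int_0^\delta e^{-rm}\kappa_H(r)\dd r+O(e^{-\delta m}).
\]
The function $\kappa_H$ is holomorphic for $0<|r|<2\delta$ on the Riemann surface of the logarithm, and $\|\kappa_H(r)\|\le C|r|$. In particular, $H_m=O(m^{-2})$.
\item For all $y\in L^\infty(\RR)$, we have $K*\cL y=q(S)y$ and $(\Da-J)(G*y)=q(S)y$.
\item $\kappa_G(r)=r^\beta(\kappa_0+o(1))$ as $r\downarrow0$, with $\beta\ge1$ and $\kappa_0\ne0$.
\item Each $G_m$ is continuous from the $L^{2/\alpha}(0,1)$-norm to the norm of $\cB$.
\end{enumerate}
\end{lemma}
The proof is deferred to Appendix \ref{app}. The polynomial $q$ cancels the singularities of the resolvent in the closed right half-plane, which is why no stability assumption is required.

We fix $\eps=\delta/4$. The following two lemmas extend the kernel to complex time and provide suitable weights.

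\begin{lemma}\label{lem_ext}
There is an operator-valued function $k\in C^1(\CC)$ with $k(m)=0$ for integers $m\le0$, with $K_m-k(m)=O(e^{-\delta m})$ for $m\ge1$, and with
\[
\|k(z)\|+\|\nabla k(z)\|\le\frac C{(1+|z|)^2},\qquad
\|\bar\partial k(z)\|\le\frac{Ce^{-2\eps d(z)}}{(1+|z|)^2}.
\]
\end{lemma}
\begin{proof}
For $d(z)>0$, let $r(z)=\delta e^{-i\arg z}$ and $k^*(z)=\int_0^{r(z)}e^{-rz}\kappa_K(r)\dd r$, integrated along the segment. There $rz=|r||z|$. Hence $k^*$ and $\nabla k^*$ are $O(|z|^{-2})$ for $|z|\ge1/2$. Only the endpoint contributes to the $\bar\partial$-derivative:
\[
\bar\partial k^*(z)=e^{-\delta|z|}\kappa_K(r(z))\,\bar\partial r(z)=O(e^{-\delta|z|}).
\]
Put $k(z)=\chi(d(z))k^*(z)$, where $\chi$ is smooth, vanishes on $[0,1/2]$ and equals $1$ on $[1,\infty)$. The bounds follow because $d(z)\le|z|$ and the cutoff acts only where $d(z)\le1$.
\end{proof}

\begin{lemma}\label{lem_weight}
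For $a\ge1$, the entire function $w(z)=\cosh\big(2\eps\sqrt{a(z+a)}\big)/\cosh(2\eps a)$ satisfies $w(0)=1$ and
\begin{align}
\frac{\eps\tanh2\eps}{\sqrt{1+x}}\le\frac{w'(x)}{w(x)}&\le\eps, && x\ge0,\label{eq_w1}\\
|w(z)|&\le w(m_+)e^{\eps d(z-m)}, && z\in\CC,\ m\in\ZZ,\label{eq_w2}\\
|w(z)|&\le2\exp\big(2\eps\sqrt a\,\re\sqrt z\big), && z\in\CC.\label{eq_w3}
\end{align}
For fixed $x\geq0$, we have $w(x)\to e^{\eps x}$ as $a\to\infty$.
\end{lemma}
\begin{proof}
We have $w'(x)/w(x)=\eps\sqrt{a/(x+a)}\tanh(2\eps\sqrt{a(x+a)})$. This gives \eqref{eq_w1} and the limit. The function $(\re\sqrt z)^2=(|z|+\re z)/2$ is $1$-Lipschitz and equals $z_+$ on $\RR$. Therefore $(\re\sqrt{z+a})^2$ is at most $a+m_++d(z-m)$, and also at most $a+(\re\sqrt z)^2$. Together with $|\cosh\zeta|\le\cosh\re\zeta$ and \eqref{eq_w1}, these two bounds give \eqref{eq_w2} and \eqref{eq_w3}.
\end{proof}

We now show that a solution violating \eqref{eq_lower} obeys a weighted estimate which is uniform in $a$, and hence decays exponentially.

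\begin{proof}[Proof of Theorem \ref{thm_lower}]
Let $N=n_q+3$ and suppose that \eqref{eq_lower} fails for every $C$. Then there is a sequence of integers $R\to\infty$ along which
\[
\max_{6R\le m\le11R}\|y_m\|=O(e^{-\Lambda\sqrt R})\qquad\text{for every }\Lambda>0 .
\]
We call any quantity with this property \emph{negligible}. Fix $a\geq1$. By \eqref{eq_w3}, a negligible quantity stays negligible when multiplied by $w(10R)$ or by a power of $R$. Below, $R$ is large depending on $a$. Constants $C$ are independent of both $a$ and $R$, while $C_a$ may depend on $a$. Scalar results of complex analysis are applied to $\cB$-valued functions through linear functionals of norm one.

\smallskip\noindent\emph{Step 1: Extension to complex time.}
Put $g=\cL y\in L^\infty(\RR)$ and $v=q(S)y=K*g$. The distribution $\Da y-Jy-h1_{t>0}$ is tempered and supported in $(-\infty,0]$. Its convolution with $\gamma$ is $O(e^{-t})$ for $t\ge1$, since every derivative of $\gamma$ is $O(e^{-t})$ on $[1/2,\infty)$. Thus \eqref{eq_ltp} and \eqref{eq_L} give
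\begin{equation}\label{eq_g}
\|g_m\|\le Ce^{-m}+C\sum_{l=0}^me^{-(m-l)}(1+l)^{-N}\|y_l\|,\qquad m\ge0 .
\end{equation}
In particular, $g_m$ is negligible, uniformly for $13R/2\le m\le10R$. Define
\[
Z(z)=\sum_{m\le10R}k(z-m)g_m .
\]
By Lemma \ref{lem_ext}, $Z\in C^1(\CC)$, $\|Z\|\le C$, and
\begin{align}
\|\bar\partial Z(z)\|&\le Ce^{-2\eps d(z-13R/2)}+\text{negligible},\label{eq_dbar}\\
\|Z(j)-v_j\|&\le C\sum_{m\le j+n_q}e^{-\delta(j-m)}\|g_m\|\qquad\text{for integers } j\le10R.\label{eq_Zv}
\end{align}
Consequently, $Z(j)$ is negligible, uniformly for integers $7R\le j\le9R$.

\smallskip\noindent\emph{Step 2: A bound on a circle.} We claim that
\begin{equation}\label{eq_circle}
\|w(z)Z(z)\|\le C_a\qquad\text{for }|z|=8R .
\end{equation}
Let $\nu=\lceil\Lambda\sqrt R\rceil$, where $\Lambda$ will depend only on $a$. Set $\vartheta=2\nu/(\eps R)$, which tends to zero, and
\[
\Omega=\{7R<|z|<9R,\ |\arg z|<\pi-\vartheta\}.
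\]
On $\Omega$ we have $d(z-13R/2)\ge\min\{R/2,7R\sin\vartheta\}\ge R\vartheta$. By \eqref{eq_dbar}, $\|\bar\partial Z\|\le Ce^{-4\nu}$ there. Subtracting the Cauchy transform of $1_\Omega\bar\partial Z$ gives a holomorphic function $Z_0$ on $\Omega$ with
\[
\|Z-Z_0\|\le CRe^{-4\nu}\le e^{-3\nu}.
\]

Interpolate $Z_0$ at the integers $8R+l\lfloor R/(10\nu)\rfloor$, $l=0,\dots,\nu$. At these nodes $\|Z_0\|\le2e^{-3\nu}$. They span an interval of length between $R/20$ and $R/10$. On this interval, the moduli of the Lagrange basis polynomials sum to at most
\[
\sum_{l=0}^\nu\frac{\nu^\nu}{l!\,(\nu-l)!}\le(2e)^\nu\le e^{2\nu}.
\]
Hermite's remainder formula on the circle $|z-8R|=R/2$ bounds the interpolation error by $C4^{-\nu}$. Hence $\|Z_0\|\le Ce^{-\nu}$ on $I=[8R,8R+R/20]$.

The map $\log(z/R)$ sends $\Omega$ to a rectangle of fixed width and height $2(\pi-\vartheta)$, and sends $I$ to a fixed segment. By Harnack's inequality and Hopf's lemma, the harmonic measure of $I$ in $\Omega\setminus I$ at $8Re^{i\varphi}$ is at least $c_0(\pi-\vartheta-|\varphi|)$, with an absolute constant $c_0\in(0,1/2)$. The two-constants theorem yields
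\[
\|Z(8Re^{i\varphi})\|\le C\exp\big(-c_0\nu(\pi-\vartheta-|\varphi|)\big).
\]
For $\pi-\vartheta\le|\varphi|\le\pi$, this also holds, because $Z$ is bounded. Moreover, $\nu\vartheta$ is bounded in terms of $\Lambda$, and $\re\sqrt z\le\sqrt{2R}\,(\pi-|\varphi|)$ at $z=8Re^{i\varphi}$. Choosing $\Lambda=2\eps\sqrt{2a}/c_0$ and using \eqref{eq_w3}, we obtain \eqref{eq_circle}.

\smallskip\noindent\emph{Step 3: The weighted estimate.} Introduce the finite quantities
\[
M_g=\sup_{m\le10R}w(m_+)\|g_m\|,\qquad
M_y=\max_{0\le j\le10R}\frac{w(j)\|y_j\|}{(1+j)^{n_q+2}} .
\]
Let $W=wZ$. Since $w$ is entire, Lemma \ref{lem_ext}, \eqref{eq_w2} and $d(z-m)\ge|\im z|$ give
\[
\|\bar\partial W(z)\|\le CM_ge^{-\eps|\im z|},\qquad\|W(0)\|\le CM_g .
\]
For integers $1\le j\le7R$, the Cauchy--Pompeiu formula reads
\[
W(j)-W(0)=\frac1{2\pi i}\oint_{|\zeta|=8R}\frac{j\,W(\zeta)}{\zeta(\zeta-j)}\dd\zeta
-\frac1\pi\int_{|\zeta|<8R}\frac{j\,\bar\partial W(\zeta)}{\zeta(\zeta-j)}\dd A(\zeta).
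\]
By \eqref{eq_circle}, the first term has norm at most $C_aj/R$. The second has norm at most $CjM_g$, because $\int_\CC e^{-\eps|\im\zeta|}|\zeta|^{-1}|\zeta-j|^{-1}\dd A$ is bounded uniformly in $j\ge1$. By \eqref{eq_Zv} and \eqref{eq_w2}, we also have $w(j)\|Z(j)-v_j\|\le CM_g$. Therefore
\begin{equation}\label{eq_carleman}
w(j)\|v_j\|\le(1+j)\big(CM_g+C_a/R\big),\qquad0\le j\le7R .
\end{equation}

\smallskip\noindent\emph{Step 4: Exponential decay.}
Write $1/q(\zeta)=\sum_{l\ge0}q_l^*\zeta^l$. As $q$ has no zeros in the open unit disc, $|q_l^*|\le C(1+l)^{n_q}$. Apply the identity $\sum_l q_l^*S^lq(S)=\mathrm{id}$ to the truncated sequence $(y_m1_{m\le7R})_m$, for which all sums are finite. The truncation changes $v_m$, $m\le7R$, only negligibly, so
\[
y_j=\sum_{l=0}^{7R-j}q_l^*v_{j+l}+\text{negligible},\qquad0\le j\le7R .
\]
By \eqref{eq_w1},
\[
\frac{w(j)}{w(j+l)}\le\exp\big(-2\eps\tanh(2\eps)(\sqrt{1+j+l}-\sqrt{1+j})\big).
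\]
Splitting the following sum at $l=3(1+j)$, we find
\[
\sum_{l\ge0}(1+l)^{n_q}(1+j+l)\frac{w(j)}{w(j+l)}\le C(1+j)^{n_q+2}.
\]
The indices $j>7R$ contribute negligibly to $M_y$. Hence \eqref{eq_carleman} gives $M_y\le CM_g+o(1)$ as $R\to\infty$.

On the other hand, \eqref{eq_g} and \eqref{eq_w1} give, for every $l_0\ge1$,
\[
M_g\le C+C\max_{0\le l\le10R}\frac{w(l)\|y_l\|}{(1+l)^{N}}\le Ce^{\eps l_0}+\frac C{l_0}M_y ,
\]
with $C$ independent of $l_0$. We choose $l_0$ large, independently of $a$ and $R$, and absorb the last term. This gives $M_y\le C+o(1)$. Letting first $R\to\infty$ and then $a\to\infty$, we obtain
\[
\|y_j\|\le C(1+j)^{n_q+2}e^{-\eps j},\qquad j\geq0.
\]
By \eqref{eq_ltp}, $\Da y$ decays exponentially as well. Lemma \ref{lem_exp} gives $y=0$, a contradiction.
\end{proof}

The remainder in \eqref{eq_ltp} cannot be allowed to be merely $o(|y|)$. The following example uses an infinite product of the kind familiar from the theory of quasi-analytic classes \cite{Koosis}.

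\begin{example}[Asymptotically constant coefficients]\label{ex_fast}
Fix $\sigma\in(1/2,1)$, identify $\RR^2$ with $\CC$, and let
\[
y(t)=e^{it}F(t),\qquad F(t)=\prod_{l\ge1}\big(1-il^{-1/\sigma}t\big)^{-1}.
\]
The function $y$ is bounded and holomorphic in the closed upper half-plane, and is Lipschitz and zero-free on $\RR$. For $t>0$, the modulus $|F|$ is decreasing, and
\[
|F(t)|\le2^{-\lfloor t^\sigma\rfloor/2},\qquad
\Big|\frac{F'(t)}{F(t)}\Big|\le\sum_{l\geq1}\min\{l^{-1/\sigma},t^{-1}\}\le C(1+t)^{\sigma-1}.
\]
By Cauchy's theorem, $\mathcal Cy$ vanishes in the lower half-plane. Thus \eqref{eq_boundary} gives
\[
\Da y=e^{i\pi\alpha}\Da_-y=\big(e^{i\pi\alpha/2}+b(t)\big)y,\qquad
b(t)=e^{i\pi\alpha}c_\alpha\int_0^\infty\frac{e^{is}}{s^{1+\alpha}}\Big(1-\frac{F(t+s)}{F(t)}\Big)\dd s .
\]
The last bracket has modulus at most $\min\{2,Cs(1+t)^{\sigma-1}\}$. Hence $b$ is continuous on $[0,\infty)$ and $b(t)=O(t^{-\alpha(1-\sigma)})$. The coefficient matrix of this planar system therefore converges algebraically to a constant rotation matrix. Nevertheless, $y=O(e^{-c\sqrt t})$ for every $c$.
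\end{example}

\section{Nonlinear Systems: Decaying Solutions of Floquet Type}\label{sec_nl}
We return to \eqref{eq_ivp} under the following assumptions.
\begin{itemize}[leftmargin=3em]
\item[(A1)] The function $f:\RR\times\RR^n\to\RR^n$ is $T$-periodic in $t$, and $f$ and $\partial f/\partial x$ are locally Lipschitz in $(t,x)$.
\item[(A2)] The function $x_{\mathrm p}$ is a continuous $T$-periodic solution of $\Da x=f(t,x)$ on $\RR$.
\end{itemize}
Autonomous systems and equilibria are included. By \eqref{eq_tempered}, $x_{\mathrm p}=\rho*x_{\mathrm p}+\gamma*f(\cdot,x_{\mathrm p})$, and repeated smoothing shows that $x_{\mathrm p}$ is Lipschitz. So is $J(t)=\frac{\partial f}{\partial x}(t,x_{\mathrm p}(t))$. The perturbation $y=x-x_{\mathrm p}$ satisfies
\begin{equation}\label{eq_pert}
\Da y=J(t)y+Q(t,y),\qquad
Q(t,y)=\Big[\int_0^1\frac{\partial f}{\partial x}(t,x_{\mathrm p}(t)+sy)\dd s-J(t)\Big]y ,
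\end{equation}
and $|Q(t,y)-Q(t,\tilde y)|\le C(|y|+|\tilde y|)|y-\tilde y|$ for $y,\tilde y$ in bounded sets.

\begin{corollary}\label{cor_lower}
Assume (A1) and (A2). Let $x\ne x_{\mathrm p}$ be a solution of \eqref{eq_ivp} on $[0,\infty)$ with a bounded initial function. Then there is $c>0$ such that $x-x_{\mathrm p}$ is not $O(e^{-c\sqrt t})$. If $x-x_{\mathrm p}=O(t^{-N})$, with $N$ from Theorem \ref{thm_lower}, then $y=x-x_{\mathrm p}$ satisfies \eqref{eq_lower}.
\end{corollary}
\begin{proof}
If $y$ is not $O(t^{-N})$, there is nothing to prove. Otherwise $y$ is bounded and $h=Q(\cdot,y)$ satisfies \eqref{eq_ltp}.
\end{proof}

The next theorem shows that the corollary is sharp for each individual system. It also provides a replacement for the missing decaying Floquet solutions.

\begin{theorem}\label{thm_attain}
Assume (A1) and (A2). There is $\mu=\mu(\alpha,J)>0$ with the following property. For all $c>0$ and $\eta>0$, there exist a bounded solution $x$ of \eqref{eq_ivp} which is Lipschitz on $\RR$, and a continuous $T$-periodic function $p\ne0$, such that $\sup_{\RR}|x-x_{\mathrm p}|<\eta$ and
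\begin{equation}\label{eq_form}
x(t)=x_{\mathrm p}(t)+t^{-\mu}e^{-c\sqrt t}\big(p(t)+o(1)\big),\qquad t\to\infty .
\end{equation}
In particular, the initial function of $x$ belongs to $X$.
\end{theorem}
\begin{proof}
\emph{Step 1: A rapidly decaying kernel.} The factor $e^{-c^2/(4r)}$ of Example \ref{ex_bessel} is now supplied by a singular inner function. For $|\zeta|<1$, let
\[
\Theta(\zeta)=(1-\zeta)^2\exp\Big(-\frac{c^2}8\,\frac{1+\zeta}{1-\zeta}\Big)=\sum_{j\ge0}\Theta_j\zeta^j,
\qquad\frac1{q(\zeta)\Theta(\zeta)}=\sum_{j\ge0}b_j\zeta^j .
\]
Since $\Theta'$ is bounded, $\sum j^2|\Theta_j|^2<\infty$, and hence $\sum|\Theta_j|<\infty$. As $r\downarrow0$, we have $\Theta(e^{-r})\sim r^2e^{-c^2/(4r)}$. On $|\zeta|=e^{-r}$, we have $|q\Theta|^{-1}\le Cr^{-n_q-2}e^{c^2/(4r)}$. Cauchy's estimate with $r=c/(2\sqrt j)$ gives
\begin{equation}\label{eq_b}
|b_j|\le C(1+j)^{1+n_q/2}e^{c\sqrt j}.
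\end{equation}

Define the summable sequence $P_m=\sum_{j\ge0}\Theta_jG_{m+j}$, $m\in\ZZ$. Since $P*u=G*\Theta(S)u$, Lemma \ref{lem_kernel}(b) gives
\begin{equation}\label{eq_P}
(\Da-J)(P*u)=q(S)\Theta(S)u,\qquad u\in L^\infty(\RR).
\end{equation}
For $m\ge1$, Lemma \ref{lem_kernel}(a) gives $P_m=\int_0^\delta e^{-rm}\Theta(e^{-r})\kappa_G(r)\dd r+O(e^{-\delta m})$. The part of the integral outside any neighborhood of $r=0$ is exponentially small. Thus Lemma \ref{lem_kernel}(c) and \eqref{eq_laplace} yield, in operator norm,
\begin{equation}\label{eq_Pasym}
P_m/\omega_m\to P_\infty\ne0,\qquad\omega_m=(1+m)^{-\mu}e^{-c\sqrt m},\qquad\mu=\frac{2\beta+7}4 .
\end{equation}

There is a real test function $\psi\in\cB$ with $P_\infty\psi\ne0$. Indeed, every element of $\cB$ is an $L^{2/\alpha}$-limit of a uniformly bounded sequence of test functions. By Lemma \ref{lem_kernel}(d), each $G_m$ is continuous along such sequences, and this property passes to the norm limits $P_m$ and $P_\infty$. Let $u^*$ be the translate of $\psi$ to $(-1,0)$, extended by zero.

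\smallskip\noindent\emph{Step 2: A fixed point.} Let $U$ be the Banach space of real functions supported in $[-1,\infty)$ with
\[
\|u\|_U=\sup_{m\ge-1}e^{c\sqrt{2(m+1)}}\|u_m\|<\infty .
\]
We have $\|P_m\|\le C\omega_{m_+}$ for all $m\in\ZZ$, and
\begin{equation}\label{eq_dom}
\omega_{(m-j)_+}\le(1+j_+)^\mu e^{c\sqrt{j_+}}\,\omega_{m_+}.
\end{equation}
Hence $\|(P*u)_m\|\le C\omega_{m_+}\|u\|_U$. Take a smooth function $\chi$ with $\chi=0$ on $(-\infty,-1]$ and $\chi=1$ on $[0,\infty)$. For a small parameter $\xi>0$, define
\[
\Psi(u)=\xi u^*+\chi\sum_{j\ge0}b_jS^jQ(\cdot,P*u).
\]
By \eqref{eq_b} and $2\sqrt{m+1+j}\ge\sqrt{2(m+1)}+\sqrt{2j}$,
\[
\sum_{j\geq0}|b_j|e^{-2c\sqrt{m+1+j}}\le Ce^{-c\sqrt{2(m+1)}},\qquad m\geq-1.
\]
On the unit ball of $U$, it follows that
\[
\|\Psi(u)-\Psi(\tilde u)\|_U\le C(\|u\|_U+\|\tilde u\|_U)\|u-\tilde u\|_U .
\]
Since $\Psi(0)=\xi u^*$, the map $\Psi$ is a contraction of the ball of radius $2\xi\|u^*\|_U$ for small $\xi$. Its fixed point satisfies $\|u-\xi u^*\|_U=O(\xi^2)$.

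Put $y=P*u$, so that $\sup_\RR|y|=O(\xi)$. The operator $q(S)\Theta(S)$ uses only present and future values. For $t>0$, it is therefore unaffected by $u^*$ and by the cutoff. Rearranging an absolutely convergent double series gives $q(S)\Theta(S)u=Q(\cdot,y)$ on $(0,\infty)$. By \eqref{eq_P}, $y$ solves \eqref{eq_pert} there.

\smallskip\noindent\emph{Step 3: Regularity.} By \eqref{eq_tempered} and \eqref{eq_P},
\begin{equation}\label{eq_boot}
y=\rho*y+\gamma*\big(Jy+q(S)\Theta(S)u\big)\quad\text{on }\RR.
\end{equation}
Thus $y\in C^\alpha$. Suppose that $y\in C^\nu$, and let $0<\nu'<\nu$. Both factors of $Q(\cdot,y)$ in \eqref{eq_pert} belong to $C^\nu$ and are $O(e^{-c\sqrt j})$ on $[j-1,\infty)$. On this half-line, their product has supremum $O(e^{-2c\sqrt j})$ and $\nu$-H\"older seminorm $O(e^{-c\sqrt j})$. By interpolation, its $\nu'$-H\"older norm is $O(e^{-(2-\nu'/\nu)c\sqrt j})$.

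In view of \eqref{eq_b}, the series defining $\Psi(u)$, with the cutoff included, converges in $C^{\nu'}$. Hence $u\in C^{\nu'}$. Now \eqref{eq_boot} gives $y\in C^{\nu'+\alpha}$ if $\nu'+\alpha<1$, and Lipschitz continuity if $\nu'+\alpha>1$. The second case is reached after finitely many steps.

\smallskip\noindent\emph{Step 4: Asymptotics.} For fixed $j$, we have $\omega_{m-j}/\omega_m\to1$. By \eqref{eq_Pasym}, \eqref{eq_dom} and dominated convergence,
\[
\frac{y_m}{\omega_m}\to p:=P_\infty\sum_{j\ge-1}u_j=\xi P_\infty\psi+O(\xi^2)\qquad\text{in }\cB.
\]
Thus $p\ne0$ for small $\xi$. As a uniform limit, $p$ is continuous on $[0,1]$. Since $y_m(1)=y_{m+1}(0)$, we have $p(1)=p(0)$. Finally, $\omega_m\sim t^{-\mu}e^{-c\sqrt t}$ uniformly for $t\in[m,m+1]$. This proves \eqref{eq_form} for $x=x_{\mathrm p}+y$.
\end{proof}

\begin{remark}
In first-order Floquet theory, the system selects finitely many decay rates. In \eqref{eq_form}, the constant $c$ is selected by the initial function. In particular, the constant in \eqref{eq_lower} cannot be chosen in terms of the system alone.
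\end{remark}

\section{Conclusion and Open Questions}\label{sec_end}
The exclusion of decaying Floquet solutions in \cite{Haacker} extends from the exponential ansatz to all solutions with bounded initial functions, and from exponential rates to all rates $e^{-\phi(t)}$ with $\phi(t)/\sqrt t\to\infty$. For every system satisfying (A1) and (A2), it extends no further, since each rate $e^{-c\sqrt t}$ is attained up to a power of $t$. Table \ref{tab} compares the situations discussed.

\begin{table}[ht]
\centering
\caption{Decay of nonzero solutions of linear systems of order $\alpha\in(0,1)$.}\label{tab}
\begin{tabular}{l|l|l|l}\hline
Coefficients & Initial function & Impossible & Occurs\\\hline
bounded, continuous & constant & $O(t^{-\beta})$, $\beta>\alpha$ \cite{CTT} & $t^{-\alpha}$, in some systems\\
periodic, Lipschitz & bounded & $O(e^{-c\sqrt t})$ for all $c$ & $t^{-\mu}e^{-c\sqrt t}$, any $c$, in every system\\
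bounded, continuous & bounded & $O(e^{-\eps t})$, $\eps>0$ & $O(e^{-t^\sigma})$, any $\sigma<1$, in some systems\\\hline
\end{tabular}
\end{table}

Three questions are not settled here.
\begin{enumerate}
\item Example \ref{ex_fast} needs two real dimensions. Does the lower bound hold for real scalar equations with an arbitrary bounded coefficient?
\item Does \eqref{eq_lower} hold for all nonzero bounded perturbations in the nonlinear case, without the hypothesis $O(t^{-N})$?
\item What is the smallest admissible $N$ in Theorem \ref{thm_lower}? Can it be read off from the imaginary eigenvalues of the fractional Hill problem?
\end{enumerate}

\appendix
\section{Proof of Lemma \ref{lem_kernel}}\label{app}
\begin{proof}
\emph{The symbol.} For $m\ge0$ and $u\in\cB$, put
\[
(B_mu)(\theta)=\int_0^1\gamma(m+\theta-\theta')u(\theta')\dd\theta',\qquad
(A_mu)(\theta)=\int_0^1\rho(m+\theta-\theta')u(\theta')\dd\theta'+(B_mJu)(\theta).
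\]
Then $\cL y=y-A*y$, and both operator sequences are summable. The operators are compact, by the Arzel\`a--Ascoli theorem and the continuity of translation in $L^1$. The Volterra operator $A_0$ is a contraction in the norm $\sup_\theta e^{-\lambda\theta}|u(\theta)|$ for large $\lambda$. Hence $I-A_0$ is invertible.

Write $\hat A(s)=\sum_me^{-sm}A_m$, and similarly for other sequences. The function $\hat B$ is holomorphic for $\re s>-1$. With $\tau=\theta-\theta'$, the $\rho$-terms of $\hat A(s)$ with $m\ge1$ sum to the integral kernel
\[
\int_0^1\frac{e^{-r\tau}}{e^{s+r}-1}\,\mu_\alpha(r)\dd r .
\]
Thus $\hat A$ extends holomorphically, with compact values and period $2\pi i$, to the connected domain
\[
\mathcal D=\{\re s>-1\}\setminus\big([-1,0]+2\pi i\ZZ\big).
\]
As $\re s\to\infty$, we have $\hat A(s)\to A_0$. The analytic Fredholm theorem states that a holomorphic family of the form identity minus compact on a connected domain, if invertible at one point, has a meromorphic inverse. Hence $(I-\hat A)^{-1}$ is meromorphic on $\mathcal D$, and it is bounded for large $\re s$.

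\smallskip\noindent\emph{The branch point.} The difference $e^{-r\tau}/(e^{s+r}-1)-e^{s\tau}/(s+r)$ is holomorphic in $|s|<1$, uniformly for $r\in[0,1]$ and $|\tau|\le1$. By \eqref{eq_stieltjes}, we may therefore write $I-\hat A(s)=F(s,s^\alpha)$, where $F$ is holomorphic near $(0,0)\in\CC^2$ and $I-F(0,0)$ is compact.

Choose a finite-rank operator $V_1V_2$, factored through a finite-dimensional space, such that $\tilde F=F+V_1V_2$ is invertible near $(0,0)$. Then $F$ is invertible exactly where
\[
\Delta=\det(I-V_2\tilde F^{-1}V_1)
\]
is nonzero. By Cramer's rule, $\Delta F^{-1}$ extends holomorphically to a neighborhood of $(0,0)$. The function $\Delta(s,s^\alpha)$ is not identically zero, since $I-\hat A$ is invertible off a discrete subset of $\mathcal D$.

Consequently, near $s=0$, the inverse $(I-\hat A(s))^{-1}$ is a quotient of absolutely convergent series in the powers $s^{j+\alpha l}$, with integers $j,l\ge0$. The denominator is scalar and nonzero. The exponents form a discrete set, and $|s^\sigma|=|s|^\sigma$ on the whole Riemann surface of the logarithm. After equal exponents are collected, a nonzero series is thus dominated by its first term, uniformly in $\arg s$. Every such quotient is therefore holomorphic on that surface for small $|s|>0$. It is either zero or of the form $s^\beta(H_0+o(1))$ with $\beta\in\RR$ and $H_0\ne0$. This class of quotients is closed under sums, products and the substitutions $s\mapsto e^{\pm i\pi}s$.

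\smallskip\noindent\emph{The kernels.} Choose $\delta_0\in(0,1)$ such that the series converge and $\Delta(s,s^\alpha)\neq0$ for $0<|s|\le\delta_0$. The set
\[
\{\re s\ge-\delta_0/2,\ |\im s|\le\pi,\ |s|\ge\delta_0\}\subset\mathcal D
\]
contains only finitely many poles. Choose $\delta<\delta_0/2$ such that none of them has real part in $[-\delta,0)$. Let $q$ be a power of $(1-\zeta)\prod_\lambda(\zeta-e^\lambda)(\zeta-e^{\bar\lambda})$, where $\lambda$ runs through those poles with $\re\lambda\ge0$. For a sufficiently high power, the functions
\[
\hat K(s)=q(e^s)(I-\hat A(s))^{-1},\qquad\hat G(s)=\hat K(s)\hat B(s)
\]
have no poles in $\mathcal D\cap\{\re s\ge-\delta\}$ and are $O(|s|)$ at the branch point. In $\re s>0$, they are $2\pi i$-periodic, and they are $O(e^{n_q\re s})$ as $\re s\to\infty$. Hence they are the transforms of the sequences
\[
H_m=\frac1{2\pi i}\int_{1-i\pi}^{1+i\pi}e^{sm}\hat H(s)\dd s,\qquad H\in\{K,G\},
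\]
which vanish for $m<-n_q$. These operators are real because $A_m$, $B_m$ and $q$ are real.

Move the contour to $\re s=-\delta$, passing around the cut $[-\delta,0]$. The horizontal segments at $\im s=\pm\pi$ cancel by periodicity. The vertical segments contribute $O(e^{-\delta m})$. The two sides of the cut give (a), with
\[
\kappa_H(r)=\frac1{2\pi i}\big(\hat H(re^{-i\pi})-\hat H(re^{i\pi})\big).
\]

Comparing coefficients in $\hat K(I-\hat A)=q(e^s)I$ and $(I-\hat A)\hat G=q(e^s)\hat B$ gives identities between summable sequences. Applied to a bounded $y$, they read $K*\cL y=q(S)y$ and $\cL(G*y)=\gamma*q(S)y$. By \eqref{eq_L} and the injectivity of convolution with $\gamma$, this proves (b).

The function $\kappa_G$ belongs to the class of quotients described above and is $O(|r|)$. So (c) holds unless $\kappa_G\equiv0$. In that case, take $u\ne0$ supported in $[-1,0]$. By (a), $y=G*u$ decays exponentially, and by (b) it solves $\Da y=Jy$ for $t>0$. Lemma \ref{lem_exp} gives $y=0$, and hence $q(S)u=0$. This is impossible, since $(q(S)u)_{-1}=q(0)u_{-1}\ne0$.

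Finally, $G_m=\sum_jK_{m-j}B_j$ is a finite sum, and $\gamma\in L^{2/(2-\alpha)}(\RR)$. H\"older's inequality gives (d).
\end{proof}
\end{document}
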